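# A short proof of global convergence for the damped B-semismooth Newton method in $\ell_1$ Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with the damped B(ouligand)-semismooth Newton method for finite-dimensional $\ell_1$ Tikhonov regularization with an injective linear operator. Hans and Raasch [Inverse Problems 31 (2015) 025005] proved that the iterates converge to the Tikhonov minimizer if the Armijo stepsizes do not tend to zero, or if the merit functional satisfies a strong differentiability condition at an accumulation point. We give a short, self-contained proof of both parts of their theorem. One projection inequality yields the existence, uniqueness and boundedness of the Newton directions, and a telescoping sum then shows that the iterates always have a limit. Complementarity theory, level sets and subsequences are not needed. We also show that convergence to the minimizer takes finitely many steps whenever it occurs, and that the theorem becomes false if the differentiability condition is deleted.

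## 1. Introduction

Let $K:\mathbb R^n\to Y$ be an injective linear map into a real Hilbert space, let $f\in Y$, and let $w_1,\dots,w_n>0$. The subject of this note is the minimization problem

$$\min_{u\in\mathbb R^n}\ \frac12\|Ku-f\|_Y^2+\sum_{k=1}^n w_k|u_k|, \tag{1}$$

which arises when a discretized linear inverse problem is regularized by a sparsity penalty. The functional is strongly convex and has a unique minimizer $\hat u$. For any fixed $\gamma>0$, its optimality condition can be written as the shrinkage equation

$$F(u):=u-S\big(u+\gamma K^*(f-Ku)\big)=0,\qquad S(v)_k:=\operatorname{sgn}(v_k)\,(|v_k|-\gamma w_k)_+ . \tag{2}$$

Griesse and Lorenz [4] solved (2) by a locally convergent semismooth Newton method. Hans and Raasch [7] globalized it along the lines of Pang [11], see also [5, 10, 13]. With $F'(u,d)$ denoting the one-sided directional derivative, their iteration reads

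$$u^{(j+1)}=u^{(j)}+t_jd^{(j)},\qquad F'(u^{(j)},d^{(j)})=-F(u^{(j)}),\qquad j=0,1,\dots \tag{3}$$

The stepsizes $t_j$ come from an Armijo rule for the merit functional

$$\Theta(u):=\|F(u)\|_p^p,\qquad p\in\{1,2\}.$$

Their main result [7, Theorem 4.8] asserts convergence to $\hat u$ in two cases: if $\limsup_j t_j>0$, and if $t_j\to0$ and some accumulation point $u^*$ satisfies

$$\lim_{\substack{(x,y)\to(u^*,u^*)\\ x\neq y}}\frac{\Theta(x)-\Theta(y)-\Theta'(u^*,x-y)}{\|x-y\|_p}=0. \tag{4}$$

The proof in [7] rests on eleven auxiliary results. A Schur complement reduces the Newton equation to a linear complementarity problem, which is solved by the theory of P-matrices [1]. The directions are bounded by means of a stability theorem for such problems and a maximum over $4^n$ index partitions. A separate spectral argument shows that the level sets of $\Theta$ are compact. Finally, subsequences of iterates and directions are combined with a continuity lemma for $\Theta'$. The sequel [8], which treats nonquadratic problems and a modified method, retains the complementarity reduction, this derivation of the direction bound, and the use of compact level sets. See also the thesis [6].

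We prove the same theorem from one lemma and one proposition. Beyond elementary analysis, we use only the fact that a positive definite quadratic function has a unique minimizer on a nonempty closed convex set, characterized by its first-order variational inequality.

The individual ideas have precedents. Projections onto cones appear as directional derivatives in the work of Haraux [9], and the link between symmetric complementarity problems and quadratic programs is classical [1]. Bounding the length of a damped Newton step by the decrease of the residual is known for smooth equations, see Eisenstat and Walker [2] and the related estimates in [12]. The use of the last rejected Armijo step is taken from [7, 11]. The simplification comes from combining these ideas so that a single estimate for the Newton direction supports the whole argument.

Section 2 treats the Newton equation, and Section 3 completes the proof of the convergence theorem. Section 4 contains two supplements, on finite termination and on the role of (4), which the proof does not use.

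## 2. The B-semismooth Newton direction

Set $M:=\gamma K^*K$. Since $K$ is injective, this matrix is symmetric and positive definite. We denote its smallest and largest eigenvalues by $\lambda$ and $\Lambda$, and we write $P_C$ for the Euclidean projection onto a closed convex set $C$.

### 2.1. The local form of the nonlinearity $F$

**Lemma 2.1.** *For each $u\in\mathbb R^n$, there is a closed convex cone $C\ni0$ such that*

$$F'(u,d)=d-P_C(d-Md)\qquad\text{for all } d\in\mathbb R^n. \tag{5}$$

*Moreover, for all $h$ in a ball around $0$ whose radius depends on $u$,*

$$F(u+h)=F(u)+F'(u,h). \tag{6}$$

*Proof.* Let $v:=u+\gamma K^*(f-Ku)$ and $C:=C_1\times\dots\times C_n$, where

$$C_k:=\begin{cases}\mathbb R,&|v_k|>\gamma w_k,\\ \{0\},&|v_k|<\gamma w_k,\\ [0,\infty),&v_k=\gamma w_k,\\ (-\infty,0],&v_k=-\gamma w_k.\end{cases}$$

The definition of $S$ gives, component by component, $S(v+z)=S(v)+P_Cz$ for all small $z$. Replacing $u$ by $u+h$ changes $v$ by $h-Mh$. Hence $F(u+h)=F(u)+h-P_C(h-Mh)$ for all small $h$. Both claims follow, because $P_C$ is positively homogeneous. $\square$

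By (6), $F(u+td)$ is affine in $t$ for small $t\ge0$. As $\|\cdot\|_p^p$ is convex, $\Theta'(u,d)$ exists. Like every directional derivative, it is positively homogeneous in $d$.

### 2.2. The solvability of the Newton equation

**Proposition 2.2.** *For each $u\in\mathbb R^n$, the equation $F'(u,d)=-F(u)$ has exactly one solution $d$, and*

$$\|d\|_2\le\kappa\|F(u)\|_2,\qquad \kappa:=\frac{1+\Lambda}{\lambda}. \tag{7}$$

*Proof.* Put $r:=F(u)$. By (5), the equation reads $d+r=P_C(d-Md)$. Recall that $x=P_Cy$ if and only if $x\in C$ and $\langle x-y,c-x\rangle\ge0$ for all $c\in C$. The equation is therefore equivalent to

$$d\in C-r,\qquad \langle Md+r,\,(c-r)-d\rangle\ge0\quad\text{for all }c\in C. \tag{8}$$

This is the necessary and sufficient condition for $d$ to minimize $\frac12\langle Md,d\rangle+\langle r,d\rangle$ over the nonempty closed convex set $C-r$. Since $M$ is positive definite, there is exactly one such $d$.

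Taking $c=0$ in (8) gives $\langle Md+r,d+r\rangle\le0$, and hence

$$\lambda\|d\|_2^2\le\langle Md,d\rangle\le-\langle d+Md,r\rangle\le(1+\Lambda)\|d\|_2\|r\|_2 .\qquad\square$$

## 3. The damped B-semismooth Newton iteration

We state the method of [7] without its stopping tolerance, which only truncates the sequence of iterates.

**Algorithm 1.** Choose $u^{(0)}\in\mathbb R^n$, $p\in\{1,2\}$, $\beta\in(0,1)$ and $\sigma\in(0,\frac1p)$. For $j=0,1,\dots$:

1. Solve $F'(u^{(j)},d^{(j)})=-F(u^{(j)})$ for $d^{(j)}$.
2. Let $t_j$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\Theta(u^{(j)}+td^{(j)})\le(1-p\sigma t)\,\Theta(u^{(j)}). \tag{9}$$
3. Set $u^{(j+1)}:=u^{(j)}+t_jd^{(j)}$.

Step 1 is well-defined by Proposition 2.2. For step 2, note that (6) gives $F(u^{(j)}+td^{(j)})=(1-t)F(u^{(j)})$ for small $t\geq 0$. Thus, for each fixed $j$,

$$\Theta(u^{(j)}+td^{(j)})=(1-t)^p\,\Theta(u^{(j)})\qquad\text{for all sufficiently small }t\ge0. \tag{10}$$

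Since $(1-t)^p\le1-t\le1-p\sigma t$ on $[0,1]$, the line search terminates. If $F(u^{(j)})=0$, then $d^{(j)}=0$ and $t_j=1$, and the sequence is constant from that index on.

We can now prove [7, Theorem 4.8], together with the fact that the iterates converge in every case.

**Theorem 3.1.** *The iterates of Algorithm 1 converge to a point $u^*$, which is therefore their only accumulation point. We have $\Theta(u^*)=0$, that is, $u^*=\hat u$, in each of the following cases:*

*(i) $\limsup_{j\to\infty}t_j>0$;*

*(ii) $\limsup_{j\to\infty}t_j=0$, and (4) holds at $u^*$.*

*Proof.* Let $\rho_j:=\|F(u^{(j)})\|_p$. From (9) and $1-p\sigma t\le(1-\sigma t)^p$, we obtain $\rho_{j+1}\le(1-\sigma t_j)\rho_j$. Together with (7) and $\|\cdot\|_2\le\|\cdot\|_p$, this yields

$$\sum_{j=0}^\infty\|u^{(j+1)}-u^{(j)}\|_2\ \le\ \kappa\sum_{j=0}^\infty t_j\rho_j\ \le\ \frac\kappa\sigma\sum_{j=0}^\infty(\rho_j-\rho_{j+1})\ \le\ \frac{\kappa\rho_0}{\sigma}. \tag{11}$$

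So the iterates converge to some $u^*$. By the continuity of $F$, the numbers $\rho_j$ decrease to $\|F(u^*)\|_p$.

Suppose that $\Theta(u^*)>0$. Then (11) gives $\sum_jt_j<\infty$, so $t_j\to0$. This proves the claim in case (i).

Suppose in addition that (4) holds, and let $\varepsilon>0$. By the equivalence of norms, there is a ball $B$ centered at $u^*$ with

$$|\Theta(x)-\Theta(y)-\Theta'(u^*,x-y)|\le\varepsilon\|x-y\|_2\qquad\text{for all }x,y\in B.$$

We have $u^{(j)}\to u^*$, $t_j\to0$ and $\|d^{(j)}\|_2\le\kappa\rho_0$. We may therefore fix one index $j$ such that $t_j<1$ and $u^{(j)}+td^{(j)}\in B$ for all $0\le t\le\tau:=t_j/\beta$. The difference quotient

$$q(t):=\frac{\Theta(u^{(j)}+td^{(j)})-\Theta(u^{(j)})}{t}$$

then satisfies $|q(t)-\Theta'(u^*,d^{(j)})|\le\varepsilon\kappa\rho_0$ on $(0,\tau]$. In particular, any two of its values there differ by at most $2\varepsilon\kappa\rho_0$.

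By (10), $q(0+)=-p\,\Theta(u^{(j)})$. Since the line search rejected $\tau$, we also have $q(\tau)>-p\sigma\,\Theta(u^{(j)})$. Consequently,

$$0<p(1-\sigma)\Theta(u^*)\le p(1-\sigma)\Theta(u^{(j)})<q(\tau)-q(0+)\le2\varepsilon\kappa\rho_0 .$$

As $\varepsilon>0$ was arbitrary, this is a contradiction, which proves the claim in case (ii). $\square$

## 4. Finite termination and stalling

### 4.1. Finite termination

Near the solution, a single Newton step is exact. This property is known, see [4] and [7, Section 2.1], and see [3] for linear complementarity problems. Combined with the preceding proof, it gives the following alternative, which should be compared with [7, Corollary 4.10] and its source [13].

**Corollary 4.1.** *For each run of Algorithm 1, exactly one of the following holds:*

*(a) $u^{(j)}=\hat u$ and $t_j=1$ for all sufficiently large $j$;*

*(b) $\sum_jt_j<\infty$, and the iterates converge to a point $u^*\ne\hat u$ at which (4) fails.*

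*Proof.* If $u^*\neq\hat u$, then $\Theta(u^*)>0$, and the proof of Theorem 3.1 gives (b).

If $u^*=\hat u$, choose $j$ so large that $h:=u^{(j)}-\hat u$ lies in the ball where (6) holds at $\hat u$. By positive homogeneity,

$$F(u^{(j)}-th)=F'(\hat u,(1-t)h)=(1-t)F(u^{(j)}),\qquad 0\le t\le1 .$$

Thus $-h$ solves the Newton equation, and $d^{(j)}=-h$ by uniqueness. The full step leads to $\hat u$ and satisfies (9), which gives (a). $\square$

In particular, the two hypotheses of case (ii) never hold simultaneously. The content of that case is that the stepsizes can tend to zero only if (4) fails at the limit.

### 4.2. Stalling effect

The possibility that the method fails is mentioned in [8, Section 2.3]. The following example shows that alternative (b) occurs already in one dimension, so (4) cannot be deleted from Theorem 3.1.

**Example 4.2.** Let $n=1$, $Y=\mathbb R$, $p\in\{1,2\}$ and

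$$K=1,\quad f=0,\quad w_1=\tfrac9{10},\quad\gamma=10,\quad\beta=\tfrac14,\quad\sigma=\tfrac9{20}.$$

Then $\hat u=0$ and $F(u)=\max\{u,10u-9\}$ for $u\ge0$. Define

$$a_j:=\prod_{i=j+1}^\infty(1-4^{-i})^{-1}>1,\qquad x_j:=\frac{9+a_j}{10}>1 .$$

We have $F(x_j)=a_j$, $a_{j+1}=(1-4^{-j-1})a_j$ and

$$\frac1{a_j}\ge1-\sum_{i>j}4^{-i}=1-\frac{4^{-j}}3.$$

Assume that $u^{(j)}=x_j$, so that $d^{(j)}=-a_j/10$. For $4^{-j}\le t\le1$, the trial point is at least $\frac9{10}$, and

$$F(x_j+td^{(j)})\ge x_j+td^{(j)}>1-\frac{ta_j}{10}\ge\Big(1-\frac t3-\frac t{10}\Big)a_j>(1-\sigma t)\,a_j .$$

Since $(1-\sigma t)^p\ge1-p\sigma t$, all these stepsizes violate (9). The next trial stepsize $t=4^{-j-1}$ leads to $x_{j+1}$, where the residual is $(1-t)a_j$, so it is accepted. By induction, the choice $u^{(0)}=x_0$ gives $u^{(j)}=x_j\to1\ne\hat u$.

## 5. Discussion

The convergence theorem of Hans and Raasch follows from the bound (7) and the Armijo rule. The projection form of the Newton equation gives this bound with an explicit constant that depends only on the extreme eigenvalues of $\gamma K^*K$. The sum (11) replaces coercivity and compactness. Condition (4) is applied along a single line segment, so neither a limiting direction nor the continuity of $\Theta'$ is required.

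Like the original theorem, the result is finite-dimensional. The proof uses $\lambda>0$, which fails for ill-posed problems on $\ell_2(\mathbb N)$. Example 4.2 concerns one admissible choice of parameters and starting point, and it says nothing about how often stalling occurs in practice. A modified method that avoids condition (4) is analyzed in [8].
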